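# Exact Conditions for Chain Graph Factorization in Logical Credal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cozman showed that the Markov condition of a Logical Credal Network reduces to that of a chain graph when the structure of the network has no directed cycles and all probabilities are positive. We determine how far each hypothesis can be dropped. We characterize the structures, with arbitrary cycles and undirected edges, whose Markov condition is that of a chain graph with the same ancestral sets. We also characterize the structures on which local and global Markov conditions agree, with and without positivity. All the criteria can be tested in polynomial time. For every structure we obtain a factorization with the smallest possible conditioning sets.

## 1. Introduction

This paper studies the independence relations of *Logical Credal Networks* (LCNs), a language due to Qian et al. [10]. An LCN lists bounds on probabilities of formulas. The formulas generate a graph, and a local Markov condition reads independence relations from it. The graph may mix undirected edges with directed cycles.

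Cozman [1] introduced the *structure* of an LCN and proved the following (Theorem 10 there; see also the journal version [2]). If the structure is a chain graph and probabilities are positive, then the Markov condition of the LCN is equivalent to the usual local condition for chain graphs. Hence it is also equivalent to the global condition and to a factorization. For cyclic structures he proposed to change the semantics by adopting the global condition, and he listed the role of positivity among the open issues.

Cozman et al. [3] later obtained a Gibbs factorization for cyclic LCNs from the theory of Koster [6]. That theory, like the results of Spirtes [11], starts from a global condition. Forré and Mooij [4] compare many Markov properties of cyclic graphs, but not the one used in LCNs. Without positivity, Matúš [9] characterized the undirected graphs on which the local and global conditions agree. To our knowledge, no such characterization is available for LCNs, with or without positivity.

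Here we keep the original semantics and allow any structure. We first find the factorization over strongly connected components that this semantics guarantees (Theorem 8). Our main result, Theorem 9, replaces acyclicity in Cozman's theorem by a necessary and sufficient condition. We then determine when the original semantics agrees with each of the two global semantics proposed in [1] (Theorem 11). Finally we remove positivity, again with necessary and sufficient conditions (Theorems 12 and 13).

## 2. Graphs and Markov Conditions

A graph $\mathcal G$ has a set $\mathcal N$ of $n$ nodes, directed edges $u\to v$, and undirected edges $u\sim v$. No edge joins a node to itself, but two nodes may be joined by more than one of $u\to v$, $v\to u$ and $u\sim v$. Each node is also a random variable with values in $\{0,1\}$.

We say that $u$ *points to* $v$ if $u\to v$ or $u\sim v$. In the first case $v$ is a *child* of $u$, and in the second a *neighbor*. The *boundary* $\mathrm{bd}(v)$ is the set of nodes that point to $v$, and $\mathrm{bd}(S)=\bigcup_{v\in S}\mathrm{bd}(v)\setminus S$.

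A *route* is a sequence of nodes, each pointing to the next. A *loop* is a set of at least two nodes that can be arranged in a circle with each pointing to the next. In particular, two neighbors form a loop. The set $\mathrm{an}(S)$ consists of $S$ and all nodes with a route to $S$. A set $\mathcal A$ is *ancestral* if $\mathrm{an}(\mathcal A)=\mathcal A$.

The *strong component* $T(v)$ consists of $v$ and the nodes with routes both to and from $v$. A strong component $T\subseteq\mathcal A$ is *terminal* in the ancestral set $\mathcal A$ if none of its nodes points to $\mathcal A\setminus T$. In that case $\mathcal A\setminus T$ is ancestral. The *chain components* are the connected components left when all directed edges are deleted.

A *chain graph* has no directed edge inside a strong component, so its strong components and chain components coincide. In a chain graph, the *descendants* of $v$ are the nodes outside $T(v)$ that are reached by a route from $v$.

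For an ancestral set $\mathcal A$ of any graph, the *moral graph* $\mathcal G^m(\mathcal A)$ is an undirected graph on $\mathcal A$. It joins two nodes if they are adjacent in $\mathcal G$ or have children in a common chain component contained in $\mathcal A$. Moral graphs grow with $\mathcal A$. If $T$ is terminal in $\mathcal A$, its nodes are joined only to nodes of $T\cup\mathrm{bd}(T)$.

We write $X\perp Y\mid Z$ for conditional independence, and use the standard rules [7]:

- *Decomposition and weak union:* $X\perp Y\cup W\mid Z$ implies $X\perp Y\mid Z$ and $X\perp Y\mid Z\cup W$.
- *Contraction:* $X\perp Y\mid Z$ and $X\perp W\mid Z\cup Y$ imply $X\perp Y\cup W\mid Z$.
- *Intersection, for positive distributions only:* if $X,Y\subseteq\mathcal A$ are disjoint and $x\perp y\mid\mathcal A\setminus\{x,y\}$ for all $x\in X$ and $y\in Y$, then $X\perp Y\mid\mathcal A\setminus(X\cup Y)$.

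The names of the Markov conditions follow [1].

**Definition 1 (LMC(C)).** In a chain graph, each node is independent, given its boundary, of the set of all other nodes that are neither in its boundary nor among its descendants.

**Definition 2 (GMC(C)).** In any graph, $X\perp Y\mid Z$ whenever $X,Y,Z$ are disjoint and $Z$ separates $X$ from $Y$ in $\mathcal G^m(\mathrm{an}(X\cup Y\cup Z))$.

We need one published result, *Frydenberg's theorem* [5, 7]. For a chain graph and a positive distribution, the LMC(C) and the GMC(C) are equivalent. Both are equivalent to the factorization

$$\mathbb P(x)=\prod_T \mathbb P\big(x_T\mid x_{\mathrm{bd}(T)}\big) \tag{1}$$

over chain components, where the factor for $T$ is a product of functions of subsets of $T\cup\mathrm{bd}(T)$ that are complete in $\mathcal G^m(\mathrm{an}(T))$.

## 3. Logical Credal Networks

An LCN has a set $\mathcal N$ of propositions and two sets, $\mathcal T_U$ and $\mathcal T_D$, of constraints $\alpha\le\mathbb P(\phi\mid\varphi)\le\beta$. Each constraint contributes a directed edge from every proposition in $\varphi$ to every other proposition in $\phi$. A constraint in $\mathcal T_U$ also contributes undirected edges between the propositions in $\phi$. The resulting graph is the *mixed-structure*. Replacing each pair of opposite directed edges by an undirected edge gives the *structure* [1].

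A node $r\ne v$ is a *strict descendant* of $v$ if some route from $v$ to $r$ avoids $\mathrm{bd}(v)$. Let $\mathrm{sd}(v)$ be the set of these nodes. We call the nodes in

$$\mathrm{rm}(v)=\mathcal N\setminus\big(\{v\}\cup\mathrm{bd}(v)\cup\mathrm{sd}(v)\big)$$

*remote* from $v$.

**Definition 3 (LMC(LCN)).** For each node $v$, we have $v\perp\mathrm{rm}(v)\mid\mathrm{bd}(v)$.

This is the condition of Qian et al. in the form given by Cozman [1, Theorem 9]. His strict descendants may include boundary nodes, which does not affect the condition. The condition depends only on boundaries, so it is the same for the structure and the mixed-structure.

From now on $\mathcal G$ is an arbitrary graph. As in [1], we compare Markov conditions without regard to the numerical bounds, which can be made vacuous without changing the graph.

Three facts follow directly from the definitions.

- **(F1)** No node of $\{v\}\cup\mathrm{sd}(v)$ points to a node of $\mathrm{rm}(v)$.
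- **(F2)** A loop or strong component disjoint from $\{v\}\cup\mathrm{bd}(v)$ lies entirely in $\mathrm{sd}(v)$ or entirely in $\mathrm{rm}(v)$.
- **(F3)** Each $r\in\mathrm{sd}(v)$ is reached from $v$ by a route of distinct nodes of $\{v\}\cup\mathrm{sd}(v)$, whose first two nodes are not neighbors. This route lies in $\mathrm{an}(r)$, and it lies in $T(v)$ if $r$ does.

## 4. The Knots and the Chain Graph of a Structure

Directed cycles differ in their effect on the LMC(LCN). The next notion separates the two kinds.

**Definition 4.** A *knot* is a nonempty set of nodes that contains a strict descendant of each of its members. The union of all knots contained in $\mathcal A$ is denoted by $\mathrm{kn}(\mathcal A)$.

If nonempty, $\mathrm{kn}(\mathcal A)$ is itself a knot. It contains every node of $\mathcal A$ that has a strict descendant in it. To compute it, start from $\mathcal A$ and repeatedly delete a node with no strict descendant among the remaining nodes. If $T$ is terminal in $\mathcal A$ and a knot $S\subseteq\mathcal A$ meets $T$, then $S\cap T$ is a knot.

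**Definition 5.** Two distinct nodes are *linked* if neither is remote from the other. The graph $\mathcal G^*$ has an undirected edge for each linked pair within a strong component of $\mathcal G$, together with the directed edges of $\mathcal G$ between different strong components.

By (F1), two nodes are linked exactly when they are adjacent or each is a strict descendant of the other. So the adjacent pairs of $\mathcal G^*$ are the linked pairs. The graph $\mathcal G^*$ is a chain graph with the same strong components and ancestral sets as $\mathcal G$. If $\mathcal G$ is a chain graph, then by (F3) no node has a strict descendant in its own strong component. In that case there are no knots and $\mathcal G^*=\mathcal G$.

We write $M(\mathcal A)$ for the moral graph of $\mathcal G^*$ on $\mathcal A$. It joins linked nodes, and it joins any two nodes of $\mathrm{bd}(T)$ for each strong component $T\subseteq\mathcal A$. Thus *a node of a terminal component of $\mathcal A$ is joined in $M(\mathcal A)$ only to nodes linked to it.* Loops and the symbols $\mathrm{bd}$, $\mathrm{sd}$, $\mathrm{rm}$ always refer to $\mathcal G$.

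**Example 1.** The directed cycle $a\to b\sim c\sim d\sim a$ has no knot, as only $a$ has strict descendants. Here $\mathcal G^*$ is the undirected four-cycle. In $a\to b\sim c\to d\sim a$, the set $\{a,c\}$ is a knot, and $\mathcal G^*$ is the four-cycle with the chord $a\sim c$.

Parity distributions are a standard source of counterexamples about independence. For $|S|\ge2$, let

$$\mathbb P_S(x)=2^{-n}\Big(1+\tfrac12\prod_{v\in S}(-1)^{x_v}\Big).$$

**Lemma 6.**

1. *$\mathbb P_S$ violates $X\perp Y\mid Z$ iff $S\subseteq X\cup Y\cup Z$ and $S$ meets both $X$ and $Y$.*
2. *$\mathbb P_{\{u,v\}}$ satisfies the LMC(LCN) iff $u$ and $v$ are linked. If $S$ is a knot, $\mathbb P_S$ satisfies the LMC(LCN).*
3. *For any graph $\mathcal G$, $\mathbb P_S$ satisfies the GMC(C) iff $S$ is complete in $\mathcal G^m(\mathrm{an}(S))$.*

**Proof.** Every marginal that omits a node of $S$ is uniform, and the nodes outside $S$ are fair coins independent of everything else. So the relation holds unless $S$ is as stated in part 1. If $S$ is as stated, the parities of $S\cap X$ and $S\cap Y$ have correlation $\pm1/2$ given $Z$. This proves part 1, and part 2 follows at once.

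If $u,v\in S$ are not joined in $\mathcal G^m(\mathrm{an}(S))$, the GMC(C) imposes $u\perp v\mid\mathrm{an}(S)\setminus\{u,v\}$, which fails. If $S$ is complete there, it is complete in the moral graph of every ancestral set containing it. It then cannot meet both sides of a separation in such a graph. ∎

## 5. Directed Cycles and Factorization

Fix a positive distribution that satisfies the LMC(LCN), and an ancestral set $\mathcal A$. For distinct $u,v\in\mathcal A$, write $u\approx v$ if they are *dependent* given $\mathcal A\setminus\{u,v\}$.

**Lemma 7.** *If $v\approx w$ and $w\in\mathrm{rm}(v)$, then $r\approx w$ for some $r\in\mathrm{sd}(v)\cap\mathcal A$.*

**Proof.** Put $D=\mathrm{sd}(v)\cap\mathcal A$ and $Z=\mathcal A\setminus(D\cup\{v,w\})$. The LMC(LCN) gives $w\perp v\mid Z$. If there is no such $r$, intersection gives $w\perp D\mid Z\cup\{v\}$. Contraction and weak union then give $w\perp v\mid Z\cup D$, contrary to $v\approx w$. ∎

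Order the strong components $T_1,\dots,T_m$ in any way that makes each $\mathcal A_i=T_1\cup\dots\cup T_i$ ancestral, and define

$$\Pi_i=\begin{cases}\mathrm{bd}(T_i)&\text{if $T_i$ contains no knot,}\\ \mathrm{kn}(\mathcal A_i)\setminus T_i&\text{otherwise.}\end{cases}$$

Each $v\in\mathrm{bd}(T_i)$ has $T_i\subseteq\mathrm{sd}(v)$, so $\mathrm{bd}(T_i)\subseteq\Pi_i$ in both cases.

**Theorem 8.** *Every positive distribution that satisfies the LMC(LCN) factorizes as*

$$\mathbb P(x)=\prod_{i=1}^m\mathbb P\big(x_{T_i}\mid x_{\Pi_i}\big).$$

*If the same is true of other sets $\Pi_i'\subseteq\mathcal A_{i-1}$, then $\Pi_i\subseteq\Pi_i'$ for all $i$.*

**Proof.** Write $T=T_i$ and $\mathcal A=\mathcal A_i$. By the chain rule and intersection, it suffices to show that

$$t\not\approx w\quad\text{for all } t\in T \text{ and } w\in\mathcal A\setminus(T\cup\Pi_i). \tag{2}$$

Suppose $T$ contains no knot, and fix $w$. As $T$ is terminal, $w$ is remote from every node of $T$, and the strict descendants of these nodes within $\mathcal A$ lie in $T$. By Lemma 7, the set $\{t\in T:t\approx w\}$ is a knot unless it is empty. So it is empty.

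Suppose $T$ contains a knot, and fix $t$. Let $U=\mathcal A\setminus(T\cup\mathrm{kn}(\mathcal A))$. A node $w\in U$ has no strict descendant in $\mathrm{kn}(\mathcal A)$. By (F2), $T\subseteq\mathrm{rm}(w)$, and hence $\mathrm{sd}(w)\cap\mathcal A\subseteq U$. By Lemma 7, the set $\{w\in U:w\approx t\}$ is a knot unless it is empty. It misses $\mathrm{kn}(\mathcal A)$, so it is empty. This proves (2).

A factorization with the sets $\Pi_i'$ implies $T\perp\mathcal A_{i-1}\setminus\Pi_i'\mid\Pi_i'$. Suppose $u\in\Pi_i\setminus\Pi_i'$. If $T$ contains a knot, take $S=\mathrm{kn}(\mathcal A)$. Otherwise take $S=\{u,t\}$, where $t\in T$ is a child of $u$. By Lemma 6, $\mathbb P_S$ satisfies the LMC(LCN) and violates this relation. ∎

Cozman [1, Section 7] obtains a product over merged cycles by moving to a global semantics. Theorem 8 says that the original semantics already gives the product in (1), taken over strong components, exactly when $\Pi_i=\mathrm{bd}(T_i)$ for all $i$. This covers every structure without knots.

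**Example 2.** Take $w\to w'\to a$ together with a cycle on $a,b,c$. If the cycle is $a\to b\sim c\sim a$, its factor is $\mathbb P(a,b,c\mid w')$. If it is $a\to b\to c\to a$, its factor is $\mathbb P(a,b,c\mid w,w')$, and $w$ cannot be dropped.

## 6. Equivalence of Markov Conditions

We now ask when the LMC(LCN) is *equivalent* to a chain graph factorization, including the factorization inside each component. Consider two conditions on $\mathcal G$.

- **(A)** For each $v$, no node of $\mathrm{rm}(v)$ points to a node of $\mathrm{sd}(v)\cap T(v)$.
- **(B)** Every knot $S$ is complete in $M(\mathrm{an}(S))$.

**Theorem 9.** *For any graph $\mathcal G$, the following are equivalent.*

1. *For positive distributions, the LMC(LCN) is equivalent to the LMC(C) for some chain graph with the same ancestral sets as $\mathcal G$.*
2. *For positive distributions, the LMC(LCN) is equivalent to the LMC(C) for $\mathcal G^*$, and hence to the GMC(C) and to the factorization for $\mathcal G^*$.*
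3. *Conditions (A) and (B) hold.*

In a chain graph both conditions are vacuous and $\mathcal G^*=\mathcal G$, so Cozman's theorem is a special case.

The proof needs a lemma. Note first that, under (B), any two nodes of a knot $S$ lying within one strong component are linked, because that component is terminal in $\mathrm{an}(S)$.

**Lemma 10.** *Assume (A) and (B).*

1. *Let $\mathcal A$ be ancestral, $v\in\mathcal A$, and $\mathrm{sd}(v)\cap\mathcal A\subseteq T(v)$. Then no edge of $M(\mathcal A)$ joins $\{v\}\cup\mathrm{sd}(v)$ to $\mathrm{rm}(v)$.*
2. *Every distribution that satisfies the GMC(C) for $\mathcal G^*$ satisfies the LMC(LCN).*

**Proof.** Suppose $r\in\{v\}\cup\mathrm{sd}(v)$ is joined to $w\in\mathrm{rm}(v)$. Then $r\in T(v)$. Any node of $\mathcal A\setminus T(v)$ to which $r$ pointed would be a strict descendant of $v$, which is excluded. So $r$ is in the boundary of no strong component in $\mathcal A$, and $r$ and $w$ must be linked. In particular $r\ne v$.

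By (F1) and (A), the nodes $r$ and $w$ are not adjacent. So each is a strict descendant of the other, and $\{v,r,w\}$ is a knot within $T(v)$. By (B), $v$ and $w$ are linked, a contradiction. This proves part 1.

For part 2, take $\mathcal A=\mathrm{an}(\mathcal N\setminus\mathrm{sd}(v))$. By (F1), a route can leave $\mathrm{sd}(v)$ only by entering $\mathrm{bd}(v)$. Hence $\mathrm{sd}(v)\cap\mathcal A\subseteq T(v)$. By part 1, $\mathrm{bd}(v)$ separates $v$ from $\mathrm{rm}(v)$ in $M(\mathcal A)$. ∎

**Proof of Theorem 9.** Clearly 2 implies 1.

*1 implies 2.* Let $\mathcal G'$ be the chain graph in statement 1. By Lemma 6, $\mathbb P_{\{u,v\}}$ satisfies its LMC(C) iff $u$ and $v$ are adjacent in $\mathcal G'$. The same distribution satisfies the LMC(LCN) iff they are linked. So $\mathcal G'$ and $\mathcal G^*$ have the same adjacencies. In a chain graph the ancestral sets determine the type and direction of each edge, so $\mathcal G'=\mathcal G^*$.

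*2 implies 3.* For a knot $S$, the distribution $\mathbb P_S$ satisfies the LMC(LCN), and hence the GMC(C) for $\mathcal G^*$. Lemma 6 gives (B).

Suppose (A) fails, with $w\in\mathrm{rm}(v)$ pointing to $r\in\mathrm{sd}(v)\cap T(v)$. Take a route $v=z_0,\dots,z_k=r$ as in (F3), and put $z_{k+1}=w$. Let $z_0,\dots,z_{k+1}$ be a Markov chain of fair coins in which consecutive values agree with probability $3/4$. Let all other nodes be independent fair coins.

Each $z_j\in T(v)$ has the nodes next to it in the chain in its $\mathcal G^*$-boundary. If $w\notin T(v)$, the rest of the chain consists of descendants of $w$ in $\mathcal G^*$. So this positive distribution satisfies the LMC(C) for $\mathcal G^*$. But $v$ and $w$ are correlated and the chain avoids $\mathrm{bd}(v)$, so the LMC(LCN) fails at $v$. This contradicts statement 2.

*3 implies 2.* The LMC(C) for $\mathcal G^*$ implies the LMC(LCN), by Frydenberg's theorem and Lemma 10.

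Conversely, take a positive distribution that satisfies the LMC(LCN), and a strong component $T$. Let $\mathcal A$ be the complement of the set of descendants of $T$ in $\mathcal G^*$. Then $\mathcal A$ is ancestral and $T$ is terminal in it. Call $(v,w)\in T\times\mathcal A$ *bad* if $v\approx w$ but the two nodes are not linked.

Suppose there is a bad pair $(v,w)$. Then $w\notin\mathrm{bd}(v)$, which leaves two cases.

- If $w\in\mathrm{sd}(v)$, then $w\in T$, and $(w,v)$ is bad.
- If $w\in\mathrm{rm}(v)$, Lemma 7 gives $r\in\mathrm{sd}(v)\cap T$ with $r\approx w$. By Lemma 10, $r$ is not linked to $w$. So $(r,w)$ is bad.

Thus the first entries of bad pairs form a knot within $T$. Moreover, both entries of any bad pair $(v,w)$ lie in $\mathrm{kn}(\mathcal A)$. For $w\in T$ this holds because $(w,v)$ is bad. For $w\notin T$ it follows from (2), applied to an ordering with $T_i=T$ and $\mathcal A_i=\mathcal A$.

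By (B), $v$ and $w$ are joined in $M(\mathcal A)$. As $T$ is terminal they are linked, a contradiction.

So there are no bad pairs. The nodes of $\mathcal A$ linked to $v\in T$ form its boundary in $\mathcal G^*$, and intersection gives the LMC(C) at $v$. ∎

**Example 3.** Both graphs in Example 1 satisfy (A) and (B). So the first has exactly the positive models of the undirected four-cycle. The graph with edges $w\to b$ and $a\to b\sim c\sim a$ violates only (A). Two disjoint directed triangles violate only (B).

The two semantics proposed in [1] apply the GMC(C) directly to the structure or to the mixed-structure. The next theorem covers both. It uses the following conditions.

- **(A′)** If distinct nodes $u$ and $w$ have children in a common chain component contained in $T(u)$, then they are linked.
- **(B′)** Every knot $S$ is complete in $\mathcal G^m(\mathrm{an}(S))$.

**Theorem 11.** *For positive distributions, the LMC(LCN) is equivalent to the GMC(C) for $\mathcal G$ iff (A′) and (B′) hold. In that case (A) and (B) hold, and $\mathcal G^m(\mathcal A)=M(\mathcal A)$ for every ancestral set $\mathcal A$.*

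**Proof.** Necessity follows from Lemma 6, using $\mathbb P_{\{u,w\}}$ for (A′) and $\mathbb P_S$ for (B′). Now assume (A′) and (B′). By Theorem 9, it suffices to prove the last sentence of the statement.

Suppose two nodes have children in a common chain component, contained in a strong component $T\subseteq\mathcal A$. Either one of them is in $T$, and they are linked by (A′), or both are in $\mathrm{bd}(T)$. Adjacent nodes are also linked. So $\mathcal G^m(\mathcal A)\subseteq M(\mathcal A)$.

For the reverse inclusion, a linked pair is either adjacent or a knot, so it is joined in $\mathcal G^m(\mathcal A)$ by (B′). Next, let $w\in\mathrm{bd}(T)$ have a child in the chain component $K\subseteq T$. Any $u\in T$ with a child in $K$ is linked to $w$ by (A′), and this forces $w\to u$. Following routes into $K$ backwards, we find that $w$ has a child in every chain component of $T$. Hence $\mathrm{bd}(T)$ is complete in $\mathcal G^m(\mathcal A)$. The moral graphs therefore agree, and (B) follows.

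Suppose (A) fails at $v$, with $w\in\mathrm{rm}(v)$ pointing to $r\in\mathrm{sd}(v)\cap T(v)$. Choose $r$ and its route in (F3) so that the route is as short as possible. By (F1), $r$ is a child of $w$.

Let $a\to a'$ be the last step of the route that is not between neighbors; the first step is of this kind. Then $a$ and $w$ have children in the chain component of $r$, which lies in $T(a)=T(v)$. By (A′) they are linked, so $a\ne v$. They are not adjacent, by (F1) and the choice of $r$. Hence $\{v,a,w\}$ is a knot within $T(v)$, and (B) links $v$ to $w$, a contradiction. ∎

The first graph in Example 1 satisfies (A′) and (B′), and the second violates (B′). So the class in Theorem 11 lies strictly between the chain graphs and the class in Theorem 9.

All four conditions can be tested in polynomial time. This is clear for (A) and (A′). For (B) or (B′), it is enough to test the knots $\mathrm{kn}(\mathrm{an}(\{s,t\}))$ for $s,t\in\mathcal N$.

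Indeed, suppose these pass the test, and let $S$ be any knot. Each terminal component of $\mathrm{an}(S)$ meets $S$ in a knot. If there were two such components, nodes $s,t\in S$ taken from them would fail the test. So $\mathrm{an}(S)=\mathrm{an}(s)$ for some $s\in S$. Then $S$ lies in the tested knot $\mathrm{kn}(\mathrm{an}(s))$, which generates the same ancestral set.

## 7. Zero Probabilities

Hard logical constraints give probability zero to some configurations, so positivity is a real restriction for LCNs. Removing it takes one more condition.

- **(C)** Let $\Gamma$ be a loop. Let $\Delta$, disjoint from $\Gamma$, be either a loop or a single node $v$ with $\Gamma\subseteq\mathrm{sd}(v)$. Then some edge of $M(\mathrm{an}(\Gamma\cup\Delta))$ joins $\Gamma$ to $\Delta$.

**Theorem 12.** *The LMC(LCN) is equivalent, for all distributions, to the GMC(C) for $\mathcal G^*$ iff (A), (B) and (C) hold. It is equivalent, for all distributions, to the GMC(C) for $\mathcal G$ iff (A′), (B′) and (C) hold.*

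For an undirected graph the conditions say that any two disjoint edges are joined by a third, which is Matúš's theorem [9]. For a directed acyclic graph they are vacuous, which is the theorem of Lauritzen et al. [8]. We borrow one device from each setting: counterexamples made of copies of one coin, and the removal of a terminal node.

Let $\mathbb Q_S$ be the distribution in which all nodes of $S$ equal one fair coin and all other nodes are zero.

**Proof.** The second assertion follows from the first and Theorem 11. In the first, (A) and (B) are necessary by Theorem 9.

Suppose (C) fails, and let $S=\Gamma\cup\Delta$. Under $\mathbb Q_S$, each node is constant, or equals one of its boundary nodes, or has only constant remote nodes. So the LMC(LCN) holds. But the GMC(C) for $\mathcal G^*$ imposes $\Gamma\perp\Delta\mid\mathrm{an}(S)\setminus S$, which fails.

Now assume (A), (B) and (C). By Lemma 10, we need only derive the GMC(C) from the LMC(LCN).

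A *cut* of an ancestral set $\mathcal A$ is a pair $(X,Y)$ of disjoint subsets with no edge of $M(\mathcal A)$ between them. It *holds* if $X\perp Y\mid\mathcal A\setminus(X\cup Y)$. The two sides of any separation in $M(\mathcal A)$ can be enlarged to a cut with the same conditioning set. So it suffices to show that all cuts hold. We use induction on $|\mathcal A|$, the empty set being trivial.

Suppose first that $\mathcal A$ has a terminal component $\{t\}$, and let $(X,Y)$ be a cut with $Z=\mathcal A\setminus(X\cup Y)$. The set $\{t\}\cup\mathrm{bd}(t)$ is complete, so we may assume that it misses $Y$. The LMC(LCN) gives $Y\perp t\mid\mathcal A\setminus(Y\cup\{t\})$. Induction gives $Y\perp X\setminus\{t\}\mid Z\setminus\{t\}$. Contraction and weak union give $X\perp Y\mid Z$.

Otherwise every terminal component contains a loop. No edge joins two terminal components, so by (C) there is just one, say $T$, and $\mathcal A=\mathrm{an}(T)$. In the rest of the proof, $\mathrm{sd}$ and $\mathrm{rm}$ are restricted to $\mathcal A$, and "joined" refers to $M(\mathcal A)$. Put $J=\mathrm{kn}(\mathcal A)\cup\mathrm{bd}(T)$.

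*Step 1: if $v\notin\mathrm{bd}(T)$, then $\mathrm{sd}(v)\subseteq T(v)$, so Lemma 10 applies to $v$.*

Suppose $r\in\mathrm{sd}(v)\setminus T(v)$. Routes from $r$ avoid $\mathrm{an}(v)$ and reach all of $T$. So $T\subseteq\mathrm{sd}(v)$. By (C), $v$ is joined to $T$, and hence $v\in\mathrm{bd}(T)$.

It follows that a node outside $J$ has no strict descendant in $J$. One in $\mathrm{kn}(\mathcal A)$ would put the node in $\mathrm{kn}(\mathcal A)$. One in $\mathrm{bd}(T)$ would put the node outside $T$ and give it a strict descendant in $T$.

*Step 2: let $\Gamma\subseteq\mathcal A$ be a loop, and let $F$ be the set of nodes of $\mathcal A$ neither in $\Gamma$ nor joined to it. Then $\Gamma\subseteq\mathrm{rm}(v)$ for each $v\in F$, and $F\cap J=\emptyset$.*

The first claim follows from (F2) and (C). We next show that $F$ misses $\mathrm{bd}(T)$. If $\Gamma\subseteq T$, this holds because $T\subseteq\mathrm{sd}(v)$ for each $v\in\mathrm{bd}(T)$. Otherwise $\Gamma$ is disjoint from $T$, and (C) joins it to a loop in $T$. So $\Gamma$ meets the complete set $\mathrm{bd}(T)$, and again $F$ misses $\mathrm{bd}(T)$.

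Step 1 and Lemma 10 now give $\mathrm{sd}(v)\subseteq F$ for each $v\in F$. If $F$ met $\mathrm{kn}(\mathcal A)$, we could pass to strict descendants forever within $F$. By (F3), $F$ would contain an infinite route and hence a loop, contrary to (C).

*Step 3: $J$ is complete.*

If $T$ contains a knot, then $J=\mathrm{kn}(\mathcal A)$, and (B) applies. Otherwise $\mathrm{kn}(\mathcal A)$ misses $T$. By Step 2 each of its nodes is joined to a loop in $T$, so $J=\mathrm{bd}(T)$.

*Step 4: let $(X,Y)$ be a cut with both sides nonempty, and $S=X\cup Y$. Some $v\in S\setminus J$ has $\mathrm{bd}(v)\cap S=\emptyset$ and $\mathrm{rm}(v)\cap S\ne\emptyset$.*

A side without loops contains a *source*, meaning a node with no boundary node in that side. A source then has no boundary node in $S$. By (C), at most one side contains a loop. If one does, a source of the other side works, by Step 2.

If neither does, we may assume by Step 3 that $Y$ misses $J$. A source $y$ of $Y$ works unless $X\subseteq\mathrm{sd}(y)$. In that case take a source $x$ of $X$, which is outside $J$ by Step 1. As $\{x,y\}$ is not a knot, $y\in\mathrm{rm}(x)$, and $x$ works.

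*Step 5: all cuts of $\mathcal A$ hold.*

Give weight $2^i$ to the $i$th node deleted in computing $\mathrm{kn}(\mathcal A)$, and weight $1$ to each node of $\mathrm{kn}(\mathcal A)$. A deleted node weighs more than all its strict descendants together. We use a second induction, on the weight of $S=X\cup Y$. Cuts with an empty side hold trivially.

Take $v$ from Step 4, and put $D=\mathrm{sd}(v)$ and $Z=\mathcal A\setminus S$. Split $S$ into the nonempty sets

$$S_1=S\cap(\{v\}\cup D),\qquad S_2=S\cap\mathrm{rm}(v).$$

By Lemma 10, $(D,S_2)$ is a cut. It is lighter than $(X,Y)$, so it holds. With $Z'=\mathcal A\setminus(\{v\}\cup D\cup S_2)$, this says $S_2\perp D\mid Z'\cup\{v\}$. The LMC(LCN) gives $S_2\perp v\mid Z'$. Contraction and weak union yield

$$S_1\perp S_2\mid Z. \tag{3}$$

Put $X_j=X\cap S_j$ and $Y_j=Y\cap S_j$. The cuts $(X_1,Y_1)$ and $(X_2,Y_2)$ are also lighter, so

$$X_1\perp Y_1\mid Z\cup S_2,\qquad X_2\perp Y_2\mid Z\cup S_1.$$

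By (3), both relations hold given $Z$ alone, and then $X_1,Y_1,X_2,Y_2$ are mutually independent given $Z$. Hence $X\perp Y\mid Z$. ∎

Given (B), condition (C) can also be tested in polynomial time. It suffices to consider minimal loops. A minimal loop with at least three nodes has no two nodes pointing to each other, so it is a knot. If every loop involved is of this kind, then $\Gamma\cup\Delta$ is a knot and (B) supplies the edge.

We may therefore assume $|\Gamma|=2$. For each such $\Gamma$, test the single nodes directly. Then, for each strong component $T$, check that there is no loop among the nodes of $T\setminus\Gamma$ that are not joined to $\Gamma$ in $M(\mathrm{an}(\Gamma\cup T))$.

**Example 4.** The Smokers and Friends structure in [1, Figure 4.b] has two undirected triangles, $\{F_1,F_2,F_3\}$ and $\{S_1,S_2,S_3\}$. Each $F_i$ has two children among the $S_j$, and the remaining nodes are leaves. Every $F_i$ is joined to every loop among the $S_j$, so (C) holds. All global independence relations are therefore valid for this structure even when some probabilities are zero.

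Finally we return to the two local conditions compared in Cozman's theorem. Following [1], a *weak descendant* of $v$ in a chain graph is a descendant that is not a strict descendant. Such a node is remote from $v$.

**Theorem 13.** *For a chain graph, the LMC(LCN) and the LMC(C) are equivalent for all distributions iff no undirected edge joins two weak descendants of the same node.*

**Proof.** Strict descendants are descendants, so the LMC(LCN) implies the LMC(C) by decomposition.

Suppose $b\sim c$ are weak descendants of $v$. Under $\mathbb Q_{\{v,b,c\}}$, each of $b$ and $c$ equals one of its boundary nodes, and the non-descendants of $v$ other than $v$ are constant. So the LMC(C) holds. But $v\perp b\mid\mathrm{bd}(v)$ fails, and so does the LMC(LCN).

Now suppose there is no such edge, assume the LMC(C), and fix $v$. By (F2), the weak descendants of $v$ have no neighbors at all. List them as $w_1,\dots,w_k$, each before its own descendants. Let $U_j$ consist of $w_1,\dots,w_{j-1}$ and the non-descendants of $v$ other than $v$.

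By (F1), $\mathrm{bd}(w_j)\subseteq U_j$. Also $U_j\cup\{v\}$ contains no descendant of $w_j$. So the LMC(C) at $w_j$ gives $v\perp w_j\mid U_j$. The LMC(C) at $v$ says $v\perp U_1\setminus\mathrm{bd}(v)\mid\mathrm{bd}(v)$. Applying contraction $k$ times gives $v\perp\mathrm{rm}(v)\mid\mathrm{bd}(v)$. ∎

For instance, positivity cannot be removed from Cozman's theorem for the structure $a\sim b\to c\sim d$.

## 8. Conclusion

We have replaced the two hypotheses of Cozman's theorem by exact graphical criteria. For positive distributions, the Markov condition of an LCN is that of a chain graph with the same ancestral sets precisely under (A) and (B). Adding (C) gives the exact criterion for equivalence with the global condition of that chain graph when probabilities may vanish. Where these criteria fail, Theorem 8 still factorizes every positive model over the strong components.

The sufficiency proofs use only the rules of conditional independence and Frydenberg's theorem, so they apply to variables with any finite ranges. All the counterexamples are binary.

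Two questions remain open. We have not found the finest Gibbs factorization inside a strong component when (A) or (B) fails, which would decide when the LMC(LCN) implies the GMC(C) without being equivalent to it. Nor have we treated equivalence with chain graphs whose ancestral sets differ from those of the structure.
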